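# Sharing by Overtaking: Limits of Soft Terminal Design in Multi-Modal Learning MPC, with Sharp Bounds on Corridor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multi-Modal Learning Model Predictive Control (MM-LMPC) has a hard design, which gives each motion mode its own memory, and a soft design, which shares one memory and attaches a penalty to each stored trajectory. We ask how much this sharing can save. For any nominal plant and any such penalties, the controller can aim at a stored state only if it would reach that state at least as cheaply as the stored trajectory did. We derive the consequences on corridor networks, a class of finite-state plants that satisfy the assumptions of MM-LMPC.

On a family with $M$ modes, the best of which is unknown, soft and hard designs have the same long-run minimax regret, $(M+1)C/2$, up to an arbitrarily small error. Here $C$ is the cost of learning a common corridor once. A penalty that fades along each stored trajectory attains $C$, up to the same error. On every network with fixed corridor lengths, no ties between path lengths and $d$ independent cycles, soft designs need exactly $d+1$ initial trajectories to make every route attainable. If memberships come from a given finite set and the penalty weight is fixed, some chain of $d$ obstacles with exponentially large lengths requires $2^{d-1}$, whereas the fading penalty requires two.

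**Index Terms—** Model predictive control, iterative tasks, multi-modal control, regret lower bounds.

## I. Introduction

Model Predictive Control (MPC) plans over a short horizon and relies on its terminal ingredients to represent the rest of the task. For repeated tasks, Learning MPC (LMPC) builds these ingredients from earlier executions [2]. When several routes are available, LMPC may keep refining the one that initially looked best.

Hashimoto, Hashimoto and Kishida [1] addressed this with MM-LMPC, in which a lower-confidence-bound (LCB) rule selects a mode before each execution. For their hard design they prove logarithmic regret. The additive constant contains the learning transient of every mode, because the modes learn separately. Their soft design is meant to reduce this duplication by making all stored trajectories available at a membership-based price. They prove no regret bound for it, and leave the choice of memberships open.

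We show that no choice of memberships, penalty weights or bandit rule removes the duplication in the worst case. The reason is that the penalty is constant along each stored trajectory. This forces an *overtaking principle* (Lemma 2): a controller that has fallen behind a stored trajectory cannot use the rest of it, however good the rest is.

This principle holds for general nominal plants. Our quantitative results concern corridor networks and hold for every horizon $N\ge2$.

1. On a family with $M$ modes and an unknown best mode, soft designs have essentially the same long-run minimax regret as the hard design. A *fading* penalty lowers it by a factor arbitrarily close to $(M+1)/2$ (Theorem 1).
2. With the memberships and LCB rule of [1], and costs recorded under the selected mode, the soft design can have linear regret (Theorem 2).
3. On networks with fixed lengths and no ties, soft designs can replace one initial trajectory per route by $d+1$ trajectories, and no fewer. For planar networks, $d$ is the number of obstacles (Theorem 3). With finitely many membership values and a fixed weight, exponentially many can be necessary (Theorem 4).
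4. On a chain of $d$ obstacles with fixed lengths and no ties, splicing the optimal route from two complementary ones takes a soft design $\Theta(d)$ executions in the worst case, even if the plant is known. The fading penalty takes one (Theorem 5).

**Related work:**

*Learning terminal ingredients from data:* The feasibility and cost-decrease argument for LMPC is due to Rosolia and Borrelli [2], and optimality at convergence is studied in [3]. Li et al. [4] extend the argument to rollout with several sampled policies on arbitrary state spaces. Our Lemma 1 is an instance of this argument.

*Combining stored behaviors:* Following the best of several policies at each state can be far from optimal [5]. Return-conditioned learning can fail to stitch trajectories together, which has been attributed to its use of trajectory-level information [6]. Dynamic programming on the stored transitions does stitch [7]. Our lower bounds concern a different class of controllers, and they allow every stored trajectory to be repriced before every execution.

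*Bandits and path bases:* Hiding a late improvement in one arm is a standard device for rested bandits [8], [9]. We use it in Theorem 1, where the new step is to show that shared data cannot lower the cost of training an arm. The number $d+1$ is McCabe's cyclomatic complexity [10], and the spanning-tree count behind it is classical. To our knowledge, its role in terminal design is new.

## II. Problem Formulation

Consider the system

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,$$

which is repeatedly steered from $x_S$ to an equilibrium $x_F=f(x_F,0)$ under a stage cost $h$. We adopt Assumptions 1–3 of [1].

**Assumption 1.** The maps $f$ and $h$ are continuous, and $\mathcal X$ and $\mathcal U$ are compact. The cost $h$ vanishes at $(x_F,0)$ and is positive elsewhere. A finite nonempty set of feasible trajectories from $x_S$ to $x_F$, called *seeds*, is given.

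The seeds and all completed executions are stored. For a stored trajectory $i$ of duration $T_i$, write

$$J^i(s,t)=\sum_{k=s}^{t-1}h(x_k^i,u_k^i).$$

If $c_j$ is the cost of execution $j$ and $c^*$ is the optimal cost of the task, the regret is

$$R_T=\sum_{j=1}^T(c_j-c^*).$$

In our regret examples, $c^*$ equals the best limiting mode cost, which is the benchmark of [1].

## III. Review of Multi-Modal Learning Model Predictive Control

Before an execution, assign a penalty $\psi_{i,t}$ to every stored sample and set

$$\mathcal Q(x)=\min\{J^i(t,T_i)+\psi_{i,t}:\ x_t^i=x\},\tag{1}$$

with $\min\emptyset=\infty$. At state $x$, the controller solves

$$V(x)=\min\ \sum_{k=0}^{N-1}h(\bar x_k,\bar u_k)+\mathcal Q(\bar x_N),\qquad \bar x_0=x,\tag{2}$$

subject to the dynamics and constraints, and applies the first input. An optimal plan *targets* $(i,t)$ if this pair attains (1) at its terminal state.

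Standard LMPC uses $\psi\equiv0$. For a selected mode $m$, the hard design restricts (1) to trajectories of mode $m$. The soft design of [1] uses

$$\psi_{i,t}=\rho\,\phi(1-r_{i,m})\tag{3}$$

minus a common offset, where $r_{i,m}\in[0,1]$ is a membership and $\phi$ is increasing. A common offset does not affect the controller. In the simulations of [1], $\phi$ is the identity and $1-r_{i,m}$ is the normalized Hamming distance between route labels.

We call a **soft design** any rule that chooses numbers $\psi_i\ge0$ before each execution and sets $\psi_{i,t}=\psi_i$. This covers every membership function, schedule for $\rho$ and mode-selection rule.

The LCB rule selects at iteration $j$ a mode minimizing

$$\hat c_m-\kappa\sqrt{\log j/\max\{1,n_m\}},\tag{4}$$

where $\hat c_m$ is the least cost recorded for $m$ and $n_m$ counts its earlier selections.

Let $c_{m,k}$ be the cost of the $k$-th execution of mode $m$, and $c_m^*$ its limit. Suppose that there are finitely many modes, that each execution belongs to the selected mode, and that

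$$C_m=\sum_k(c_{m,k}-c_m^*)_+<\infty.$$

Theorem 4 of [1] then gives $O(\log T)$ regret against $\min_m c_m^*$ for the hard design. The additive constant in its proof contains $\sum_mC_m$.

## IV. Proposed Constructions: Fading Penalties and Corridor Networks

### A. Fading Terminal Design

Suppose that mode labels are words of length $D$. Let $\ell_q(i)$ be letter $q$ of trajectory $i$, and let $t_{i,q}$ be the time at which it is settled, for example when obstacle $q$ has been passed. For a selected mode $m$, the **fading design** uses

$$\psi_{i,t}=\rho\,\max\{D+1-q:\ \ell_q(i)\ne m_q,\ t\le t_{i,q}\},\tag{5}$$

with $\max\emptyset=0$. A sample is charged for the next disagreement ahead of it, and not for those behind it. The penalty is non-increasing in $t$ and vanishes on trajectories of mode $m$.

### B. Corridor Networks

Fix $N\ge2$. A *corridor network* is a finite acyclic directed multigraph with *junctions* $\mathcal V$ and *corridors* $\mathcal E$. Every junction and corridor lies on a path from $x_S$ to $x_F$. These paths are the *routes*, and each route is a mode.

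A corridor $e$ from $v$ to $v'$ has *lanes* $k=0,\dots,K_e$, which may be read as speed levels. Lane $k$ is the sequence of transitions

$$v\to(e,k,1)\to\cdots\to(e,k,N)\to v'.$$

For $k\ge1$ there is also a braking transition $(e,k,N-1)\to(e,k-1,N)$. Waiting is allowed everywhere. Seeds use lane $0$ and do not wait.

Away from $x_F$, the stage cost is a positive function of the state, and $h(e,k,r)$ is strictly decreasing in $k$. Define

$$w_e(k)=h(v)+\sum_{r=1}^Nh(e,k,r),\qquad
\gamma_e(k)=\sum_{r=1}^{N-1}\big(h(e,k,r)-h(e,k+1,r)\big),$$

with $\gamma_e(K_e)=0$. Thus $w_e(k)$ is the *length* of lane $k$, and $\gamma_e(k)$ is the part of the next improvement that is visible from $v$. Any positive lengths and any values

$$0<\gamma_e(k)<w_e(k)-w_e(k+1),\qquad k<K_e,\tag{6}$$

can be realized by stage costs. Let $\bar J$ be the largest length of a route in lane $0$.

These plants satisfy Assumption 1. Place the states at distinct powers of two, take $x_{t+1}=x_t+u_t$, and let $\mathcal U$ consist of $0$ and the displacements of the transitions. A nonzero displacement determines both its endpoints, so no other transition is feasible. Finally set $h(x_F,u)=|u|$.

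To apply (5), order the junctions other than $x_F$ topologically as $v_1,\dots,v_D$. Letter $q$ is the corridor taken from $v_q$, and $t_{i,q}$ is the last time in that corridor. If trajectory $i$ avoids $v_q$, its letter is blank and $t_{i,q}=-1$.

We use three special classes.

- A network is *plain* if every corridor has one lane, so that its length is fixed.
- A plain network is *generic* if distinct paths with the same endpoints have distinct lengths.
- A *chain of $d$ obstacles* is a plain network with junctions $0,\dots,d$. Obstacle $q$ lies between junctions $q-1$ and $q$. It has a short corridor and a long one, whose lengths differ by $z_q>0$.

## V. Theoretical Analysis

We first prove two lemmas for general plants and describe executions on a network. We then treat regret, the number of seeds and the number of executions. Ties in (2) may be broken arbitrarily unless stated otherwise.

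**Lemma 1 (Feasibility and Cost Decrease).** *Let Assumption 1 hold, and let $\psi_{i,t}\ge0$ be non-increasing in $t$. Then (2) is recursively feasible, and*

$$V(x_t^i)\le J^i(t,T_i)+\psi_{i,t},\qquad V(x_{t+1})\le V(x_t)-h(x_t,u_t).\tag{7}$$

*The execution costs at most $\min_i\{J^i(0,T_i)+\psi_{i,0}\}$ and converges to $(x_F,0)$.*

*Proof.* Extend each stored trajectory by resting at $x_F$ with constant penalty. Following trajectory $i$ for $N$ steps is a feasible plan and gives the first inequality.

If the current plan targets $(i,\tau)$, drop its first input and append $u_\tau^i$. This plan is feasible at the next state. Since $\psi_{i,\tau+1}\le\psi_{i,\tau}$, it gives the second inequality.

Summation and $V\ge0$ give the cost bound. Hence $h(x_t,u_t)\to0$, and convergence follows from Assumption 1. ∎

**Remark 1.** The fading design never costs more than the best stored trajectory of the selected mode. If each execution belongs to the selected mode, the mode-wise costs are therefore non-increasing. The proof of [1, Theorem 4] uses no other property of the controller, so that theorem also holds for the fading design under the same hypotheses.

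**Lemma 2 (Overtaking Principle).** *Consider a soft design under Assumption 1. Suppose that the optimal plan at time $t$ has stage costs summing to $G_t$ and targets $(i,\tau)$. If $x_s=x_\sigma^i$ for some $s\le t$, then*

$$\sum_{k=s}^{t-1}h(x_k,u_k)+G_t\le J^i(0,\tau)-J^i(0,\sigma).\tag{8}$$

*In particular, (8) holds with $s=\sigma=0$.*

*Proof.* By (7),

$$\sum_{k=s}^{t-1}h(x_k,u_k)+V(x_t)\le V(x_s)\le J^i(\sigma,T_i)+\psi_i.$$

Substitute $V(x_t)=G_t+J^i(\tau,T_i)+\psi_i$. The penalty cancels. ∎

In a minimum-time task, such as the simulation of [1], a plan at time $t$ that does not reach $x_F$ can thus target only samples with time stamp at least $t+N$. This is true whatever the memberships are.

**Lemma 3 (Executions on a Network).** *Consider a corridor network with penalties as in Lemma 1. If a stored trajectory $i$ is at junction $v$ at time $t$ and leaves by lane $k$ of corridor $e$, define its score by*

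$$S_v(i)=J^i(t,T_i)-\gamma_e(k)+\psi_{i,t+N}.\tag{9}$$

*At each junction $v\ne x_F$ that it visits, the controller targets a trajectory of least score, called the leader. It then traverses the leader's corridor in lane $\min\{k+1,K_e\}$, without waiting or braking.*

*Proof.* Assume inductively that no stored trajectory waits or brakes. An optimal plan does not wait outside $x_F$, since deleting the wait and appending the next step of the targeted trajectory would lower its cost.

A plan from $v$ therefore ends at a stored state $(e,k,N)$. That state can be reached along lane $k$ or, if $k<K_e$, along lane $k+1$ followed by braking. The second option is cheaper by $\gamma_e(k)$. This gives (9) and the first move.

Once inside the corridor, every plan without waiting reaches its end junction. Braking then only replaces one state by a costlier one, so it is not used. ∎

Without penalties, all scores lie in $(0,\bar J]$. Hence the hard design is the soft design that charges more than $\bar J$ for trajectories of other modes.

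**Corollary 1 (Steering by Fading Penalties).** *On a corridor network, the fading design with $\rho>\bar J$ executes the selected route whenever each of its corridors occurs in some stored trajectory.*

*Proof.* At a junction $v_q$ of that route, trajectories leaving by a wrong corridor have penalty $\rho(D+1-q)$. Those leaving by the right corridor have penalty at most $\rho(D-q)$, so one of them leads. ∎

We now construct the family for the regret bound. Fix $M,K\ge2$, a number $\epsilon>0$, and any learning curve $b_0>b_1>\dots>b_K=0$. Put

$$C=\sum_{k=1}^{K-1}b_k,\qquad \eta=MK^2\epsilon.$$

There are $M$ *entry* corridors from $x_S$ to a junction $y$, and one *common* corridor, indexed $0$, from $y$ to $x_F$. Each route has one seed. For $0\le k\le K$, the lengths are

$$w_0(k)=1+b_k,\qquad w_m(k)=1+\epsilon(K+1-k)\quad(1\le m\le M),$$

except that one entry $m^*$ has $w_{m^*}(K)=1$. Thus $c^*=2$.

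All $\gamma_e(k)$ with $k<K$ equal one number $\gamma<\epsilon/2$ that satisfies (6). The $M$ choices of $m^*$ give $M$ plants, which we realize so that they differ only in the costs of the states $(m,K,N)$.

A *supervisor* knows this family but not $m^*$. It selects modes, sets the parameters of its design and breaks ties, using the observed trajectories, their stage costs and randomization. Let $\mathcal R_T$ be the infimum over supervisors of $\max_{m^*}\mathbb E R_T$, with a superscript indicating the design.

**Theorem 1 (Minimax Regret).** *The following hold on this family.*

*(i) Under any soft design, even one that knows $m^*$, the $n$-th execution through entry $m$ costs at least as much as the $n$-th execution of mode $m$ under the hard design.*

*(ii) For every $T\ge\max\{K,MC/\epsilon\}$,*

$$\frac{M+1}{2}\,C\le\mathcal R_T^{\rm soft}\le\mathcal R_T^{\rm hard}\le\frac{M+1}{2}\,C+\eta,$$

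$$C\le\mathcal R_T^{\rm fading}\le C+\eta.$$

*Proof.* *(i) Comparison with the hard design.* For a stored trajectory $i$, let $k_i$ be its entry lane, $a_i$ the length of that lane, and $l_i$ its lane in the common corridor. We show by induction that

$$l_i\le k_i.\tag{10}$$

This holds for the seeds. In a new execution, let $i$ lead at $x_S$ and $i'$ lead at $y$. Then

$$S_{x_S}(i)-S_y(i)\le S_{x_S}(i')-S_y(i').$$

By (9), the two sides are within $\gamma$ of $a_i$ and $a_{i'}$, respectively. Hence $a_i\le a_{i'}+2\gamma<a_{i'}+\epsilon$.

If $k_{i'}>k_i$, we would have $a_{i'}\le a_i-\epsilon$, whichever entries are involved. Therefore $l_{i'}\le k_{i'}\le k_i$. The new entry and common lanes are $\min\{k_i+1,K\}$ and $\min\{l_{i'}+1,K\}$, so (10) is preserved.

The highest stored lane of a corridor rises by at most one per traversal. By (10), the $n$-th execution through entry $m$ uses lanes at most $\min\{n,K\}$ in both corridors. The hard design uses exactly these lanes, because $w_e(k)-\gamma_e(k)$ is strictly decreasing in $k$ by (6).

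*(ii) Lower bound for soft designs.* Fix the supervisor's random choices. Run it on a reference plant in which $w_m(K)=1+\epsilon$ for every entry. Rank the entries by the iteration at which their lane $K$ is first entered, placing last those for which this never happens.

On the plant with index $m^*$, the run agrees with the reference run until lane $K$ of $m^*$ is first entered. Let $r$ be the rank of $m^*$. There are two cases.

- That lane is entered by iteration $T$. Then lanes $1,\dots,K-1$ of each of the first $r$ entries have been used. By (10), an execution in entry lane $k$ has regret at least $b_k$. Hence $R_T\ge rC$.
- It is not entered by iteration $T$. Then every execution has regret at least $\epsilon$, so $R_T\ge\epsilon T\ge MC\ge rC$.

Averaging over $m^*$ and then over the random choices gives $(M+1)C/2$.

*Upper bound for the hard design.* Take the entries in uniformly random order and execute each $K$ times. Once cost $2$ is observed, keep that entry. Each tested entry contributes at most $C+\epsilon K^2$. At most $M$ entries are tested, and $(M+1)/2$ are tested in expectation. The middle inequality holds because the hard design is a soft design.

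*Bounds for the fading design.* Take $\rho>\bar J$ and use the same schedule. All penalties vanish at $y$, so the leader there has the highest stored common lane. Execution $j$ therefore uses common lane $\min\{j,K\}$, and the common corridor contributes $C$ in total.

At $x_S$, the leader belongs to the selected mode. The latest trajectory of that mode has the mode's highest lanes in both corridors, so the entry lane rises at each selection until it reaches $K$. The entries contribute at most $\eta$.

Conversely, by Lemma 3, execution $j$ uses a common lane at most $j$. This gives the lower bound $C$. ∎

In this family $MC\le\sum_mC_m\le MC+\eta$ for the hard design, and $\eta$ can be made arbitrarily small. Thus no soft design can improve the term $\sum_mC_m$ by more than a factor of two in the worst case.

With the particular rule (4), sharing can be much worse than separation. We initialize $\hat c_m$ with the seed cost and record each realized cost under the selected mode, as in the proof of [1, Theorem 3].

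**Theorem 2 (Linear Regret under LCB Selection).** *For every $\rho>0$ there is a network with three labelled routes, each with a seed, on which the Hamming penalty (3) and rule (4) give*

$$R_T=\rho T/8+O(\log T)$$

*for every $\kappa>0$. Every mode-wise cost sequence is eventually constant.*

*Proof.* Put $\mu=\rho/12$. Take three parallel corridors labelled $UUU$, $LLU$ and $LLL$, so that each differing letter costs $4\mu$. The first two have one lane, with lengths $1$ and $1+9\mu$. The third has lane lengths $1+11\mu$ and $1+3\mu$, with $\gamma_e(0)=\mu$.

The table lists $(S_{x_S}-1)/\mu$ for each kind of stored trajectory.

| Selected mode | $UUU$ | $LLU$ | $LLL$, lane 0 | $LLL$, lane 1 |
|---|---|---|---|---|
| $UUU$ | 0 | 17 | 22 | 15 |
| $LLU$ | 8 | 9 | 14 | 7 |
| $LLL$ | 12 | 13 | 10 | 3 |

Every mode is eventually selected, since for large $j$ an unselected mode has a smaller index (4) than any mode selected at least twice. Mode $LLU$ is selected before $LLL$ because its seed is cheaper. It then follows $UUU$ and records cost $1$.

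The first selection of $LLL$ stores a trajectory in lane $1$. From then on, selecting either $LLU$ or $LLL$ costs $1+3\mu$.

The statistics of $UUU$ and $LLU$ remain equal to $1$, so (4) keeps the difference of their counts bounded. Selecting $LLL$ again requires $3\mu\le\kappa\sqrt{\log j/n_{LLL}}$, which happens $O(\log T)$ times. Hence $R_T=3\mu T/2+O(\log T)$. ∎

The executed route here differs from the selected mode. The soft design permits this, and it occurs in the simulations of [1].

We next ask how many seeds are needed. A route is *attainable* for a class of designs if some finite run in that class stores it. We allow the selection of routes that have no seed, and the designer may know the plant.

In a plain network, let $P[v',v]$ be the part of route $P$ between two junctions, and let $|\cdot|$ denote length. Say that $P$ *supports* a route $\pi$ at $v$ if both leave $v$ by the same corridor and

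$$|P[v',v]|\ge|\pi[v',v]|\quad\text{for every earlier common junction }v'.\tag{11}$$

The plan from $v$ coincides with the leader's next $N$ steps. Lemma 2 therefore shows that, under a soft design, **the leader at $v$ supports the executed route at $v$.**

Suppose now that the network is generic, and put $d=|\mathcal E|-|\mathcal V|+1$. For a planar network, this is the number of bounded faces, that is, of obstacles.

Let $\Lambda_v$ be the longest path from $x_S$ to $v$. A prefix of a longest path is longest, so these paths form a spanning tree. Exactly $d$ corridors lie outside it. Partition the routes into $d+1$ *classes* according to their first non-tree corridor, with $\Lambda_{x_F}$ forming a class by itself.

**Theorem 3 (Exact Number of Seeds).** *Consider a generic plain network.*

*(i) Every route is attainable by soft designs if and only if each of the $d+1$ classes contains a seed. In that case, any route can be obtained in one execution.*

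*(ii) Every route is attainable by the fading design if and only if the seeds cover all corridors. The hard design needs a seed for every route.*

*Proof.* *(i) Necessity.* Let $\pi$ be an executed route. Let $e$ be its first non-tree corridor, or its last corridor if there is none, and let $v$ be the start of $e$. Then $\pi[x_S,v]=\Lambda_v$.

By (11), the leader at $v$ reached $v$ along a path at least as long. By genericity, that path is $\Lambda_v$. The leader also continues along $e$, so it lies in the class of $\pi$. Thus a class without a seed never acquires a trajectory.

*Sufficiency.* Assume $d\ge1$. Let $e_1,\dots,e_r$ be the non-tree corridors of $\pi$, in order. Choose a seed $P_s$ in the class of $e_s$, and put $P_{r+1}=\Lambda_{x_F}$.

Let $\delta$ be the least positive difference between the lengths of two paths with common endpoints, and take $0<\xi<\delta/d$. Up to a common offset, set

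$$\psi_{P_s}=s\xi-|P_s|,\tag{12}$$

and give all other trajectories prohibitively large penalties. At a junction $v$ of $P_s$, the score is

$$S_v(P_s)=s\xi-|P_s[x_S,v]|.$$

Let $v\ne x_F$ be a junction of $\pi$ that follows exactly $s-1$ of its non-tree corridors. From $v$ to the start of $e_s$, or to $x_F$ if $s=r+1$, the route $\pi$ uses only tree corridors. Hence $P_s$ reaches $v$ along $\Lambda_v$ and leaves it as $\pi$ does. Its score is $s\xi-|\Lambda_v|$.

Consider another $P_{s'}$ that visits $v$.

- If $s'>s$, its score is at least $s'\xi-|\Lambda_v|$, which is larger.
- If $s'<s$, acyclicity forces it to reach $v$ after $e_{s'}$. Its prefix is then not $\Lambda_v$, so its score is at least $s'\xi-|\Lambda_v|+\delta$. This is larger because $(s-s')\xi\le d\xi<\delta$.

So $P_s$ is the unique leader at $v$, and the execution follows $\pi$.

*(ii)* By Lemma 3, an unused corridor is never entered. Corollary 1 gives the converse. The hard design only repeats the selected route. ∎

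On a chain, the required numbers are $2^d$ for the hard design, $d+1$ for soft designs and $2$ for the fading design.

The penalties (12) depend on trajectory costs. Memberships drawn from a fixed finite set, such as the Hamming memberships, can lose almost all of this gain.

**Theorem 4 (Finitely Many Membership Values).** *For every $d\ge1$ and every finite $\Phi\subset\mathbb R$, there is a generic chain of $d$ obstacles with the following property. Fix any $\rho\ge0$, and consider soft designs whose penalties lie in $\rho\Phi$ up to a common offset. If every route is attainable, there are at least $2^{d-1}$ seeds.*

*Proof.* Take $z_q=B^q$ for a large integer $B\ge3$. Call a pair $(q,\delta)$ with $\delta\in\Phi-\Phi$ *resonant* if

$$|\rho\delta-B^q|<B^q/(B-1).$$

A resonant pair has $\delta>0$. Two resonant pairs satisfy

$$\frac{B-2}{B}<B^{q'-q}\,\frac{\delta}{\delta'}<\frac{B}{B-2}.$$

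For $B$ large in terms of $\Phi$ alone, this forces $q=q'$ and $\delta=\delta'$. So each $\rho$ has at most one resonant pair.

Suppose that $i$ and $i'$ lead at junctions $p\le p'$ of one execution. Their score difference is nonpositive at $p$ and nonnegative at $p'$. Passing obstacle $q$ changes it by at most $z_q$. Hence, for every $q>p'$,

$$|S_{q-1}(i)-S_{q-1}(i')|\le z_1+\dots+z_{q-1}<\frac{B^q}{B-1}.\tag{13}$$

Suppose also that their routes differ beyond junction $p'$, and let $q$ be the last obstacle at which they do. At junction $q-1$, the score of the one on the short side minus that of the other is $\rho\delta-B^q$, for some $\delta\in\Phi-\Phi$. By (13), $(q,\delta)$ is resonant.

If no pair is resonant, every execution therefore repeats the route of its first leader, and all $2^d$ seeds are needed. Otherwise let $(q^*,\delta^*)$ be the resonant pair, and put $\theta=\rho\delta^*-B^{q^*}$.

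*Case $\theta\ne0$.* A new route departs from its first leader at some obstacle $q$. The leaders at junctions $0$ and $q-1$ then differ last at $q^*\ge q$. So both sides of obstacle $q^*$ are taken by trajectories that lead at or before junction $q^*-1$.

The leader at $q^*-1$ differs from one of these two at $q^*$. By resonance, this is their last difference, and their short-minus-long score difference at $q^*-1$ is $\theta$. The execution thus takes the long side of $q^*$ if $\theta>0$, and the short side if $\theta<0$. The $2^{d-1}$ routes on the other side must all be seeds.

*Case $\theta=0$.* Suppose that an execution departs from its first leader at obstacle $q$. As before, $q\le q^*$, and the leaders at junctions $0$ and $q-1$ have equal scores at $q^*-1$.

If $q<q^*$, let $q'\ge q$ be their last difference before $q^*$. Their scores at junction $q'-1$ differ by $B^{q'}$, contradicting (13). So an execution can differ from its first leader only at obstacle $q^*$. Each of the $2^{d-1}$ patterns on the other obstacles needs a seed. ∎

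Finally, we consider a single target route and the time needed to reach it.

**Theorem 5 (Attainable Routes and Splicing Time).** *Consider soft designs on a generic plain network.*

*(i) Suppose that a route $\pi$ with $L$ corridors is supported by some seed at each of its junctions other than $x_F$. Then it is attainable within $L-1$ executions. This applies to the optimal route whenever the seeds cover its corridors.*

*(ii) On a chain, this support condition is also necessary for attainability.*

*(iii) For every even $d$, some generic chain has two seeds that cover all corridors, yet no soft design executes the optimal route before iteration $d/2$. At least $d/2-1$ of the preceding executions cost more than the better seed.*

*Proof.* *(i)* Let $P$ be a stored route having the longest common prefix with $\pi$, and suppose that this prefix ends at $v\ne x_F$. Let $P'$ be a seed that supports $\pi$ at $v$.

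Choose penalties with $S_v(P')=S_v(P)-\xi$ for a small $\xi>0$, and make all other penalties prohibitive. At a common junction $v'$ up to $v$,

$$S_{v'}(P')-S_{v'}(P)=|P'[v',v]|-|\pi[v',v]|-\xi.$$

By (11) and genericity, this is positive unless the two subpaths coincide, in which case it is negative. So the execution follows $\pi$ to $v$ and through one more corridor.

Initially some seed shares the first corridor of $\pi$, which gives the bound $L-1$. For the optimal route, (11) is automatic because its subpaths are shortest.

*(ii)* On a chain all routes visit all junctions, so support at $v$ is transitive. Every executed route is supported at $v$ by a stored route, and hence, by induction, by a seed.

*(iii)* Let $d=2n$. Choose integers $z_q$ with distinct subset sums, such that each even-indexed $z_q$ exceeds the sum of all odd-indexed ones. Seed $A$ takes the short side at odd obstacles and the long side at even ones. Seed $A'$ does the opposite.

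If $i$ leads at junction $p$ and $i'$ leads at $p'>p$ in one execution, subtracting their score inequalities shows that their routes satisfy

$$|P_i[p,p']|\le|P_{i'}[p,p']|.\tag{14}$$

Say that a route *fails at $s$* if it takes the long side of obstacle $2s$. Let $F$ be its first failure, with $F=n+1$ if there is none. We show by induction that every stored route fails at all $s$ with $F\le s\le n$. This holds for both seeds.

Suppose that $i$ leads at a junction $p\le2s-1$ and fails at $s$. We claim that the execution fails at every $s'>s$. Otherwise the leader $i'$ at junction $2s'-1$ does not fail at $s'$, and so has no earlier failure. Between $p$ and $2s'-1$, route $i$ takes a long even corridor and route $i'$ takes none. This contradicts (14).

Applying the claim at the execution's own first failure completes the induction. Applying it with $p=0$ shows that the execution's value of $F$ exceeds that of its first leader by at most one.

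An execution shares its first corridor with its first leader. So, among stored routes on the short side of obstacle $1$, the largest $F$ starts at $1$ and grows by at most one per execution. The optimal route is on that side and has $F=n+1$. It must therefore be preceded by executions with $F=2,\dots,n$, each of which is longer than $A'$. ∎

**Remark 2.** In a plain network, Lemma 3 is unchanged if a corridor has more than $N$ interior states, since there is no choice inside it. Integer lengths greater than $N$ can then be realized with unit stage costs. Theorems 3–5 therefore hold for minimum-time tasks as well.

## VI. Worked Example

Consider a chain of three obstacles, a corridor analogue of the eight-route task in [1]. Let $U$ be the long side and $L$ the short side, with $(z_1,z_2,z_3)=(1,2,4)$.

The four classes are $L{*}{*}$, $UL{*}$, $UUL$ and $UUU$. Hence the seeds $LUU$, $ULU$, $UUL$ and $UUU$ make all eight routes attainable. In contrast, the seven routes other than $UUL$ never produce $UUL$ under any soft design.

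To execute $LUL$, use (12) with $\xi=1/4$ and exclude $ULU$. The table gives the scores after subtracting the shortest remaining length, with the leaders in bold.

| Seed | Penalty | Junction 0 | Junction 1 | Junction 2 |
|---|---|---|---|---|
| $LUU$ | 0.5 | **6.5** | 6.5 | 4.5 |
| $UUL$ | 3.75 | 6.75 | **5.75** | **3.75** |
| $UUU$ | 0 | 7 | 6 | 4 |

The controller takes $L$, $U$ and $L$. Of these three seeds, the one least similar to the target has the smallest penalty, contrary to the ordering imposed by Hamming memberships. The fading design executes the same route from $UUU$ and $LLL$ alone.

## VII. Conclusion

A penalty that is constant along each stored trajectory lets MM-LMPC reuse a trajectory only by matching or overtaking it. On corridor networks, this principle determines exactly how many seeds soft designs need. It also shows that they may have to relearn a common corridor for every mode they train. Fading penalties remove these obstructions on such networks, and they preserve recursive feasibility and convergence for general nominal plants.

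The regret bounds are worst-case statements about finite-state plants, and they do not exclude gains on particular tasks such as the one simulated in [1]. Theorem 4 uses exponentially large lengths and a fixed weight. Whether Hamming memberships still need exponentially many seeds with polynomial lengths, or with a weight retuned at every iteration, remains open.
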